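# A Short Proof of Robust Sparse Recovery from Saturated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Li proved that a sparse vector $\mathbf x$ can be robustly recovered by $\ell_1$-minimization from saturated Gaussian measurements $\mathcal S(\mathbf{Ax}+\mathbf e)$, using different arguments for vectors of small and of intermediate magnitude. This note derives both results from one elementary inequality and one uniform law of large numbers, which is proved in full. No restricted isometry property or hyperplane tessellation is used. The conclusions are also stronger. In the intermediate regime, the oversampling factor for relative accuracy $\delta$ drops from $\delta^{-9}$ to $\delta^{-2}$, and sparse vectors are recovered exactly when $\mathbf e=\mathbf 0$.

*Key words and phrases:* compressive sensing, saturation, $\ell_1$-minimization, contraction principle.

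*AMS classification:* 94A12, 90C25, 60E15.

## 1 Introduction

A sensor with range $[-\mu,\mu]$ reports an input $t$ as

$$\mathcal S(t):=\max\{-\mu,\min\{t,\mu\}\}.\tag{1}$$

We wish to recover $\mathbf x\in\mathbb R^N$ from $\mathcal S(\mathbf y)$, where $\mathbf y=\mathbf{Ax}+\mathbf e\in\mathbb R^m$, the function $\mathcal S$ acts entrywise, and $\|\mathbf e\|_2\le\eta$. Throughout, the entries of $\mathbf A\in\mathbb R^{m\times N}$ are independent $\mathcal N(0,1/m)$ variables and $1\le s\le N$ is an integer. A vector $\mathbf x$ is *effectively $s$-sparse* if $\|\mathbf x\|_1\le\sqrt s\|\mathbf x\|_2$. Its $\ell_1$-distance to the set of $s$-sparse vectors is denoted by $\sigma_s(\mathbf x)_1$.

Following the noiseless theory of Foucart and Needham [7], Foucart and Li [6] estimate $\mathbf x$ by the first component of a solution $(\mathbf x^\sharp,\mathbf e^\sharp)$ of the convex program

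$$\underset{(\mathbf z,\mathbf w)}{\text{minimize}}\ \|\mathbf z\|_1\quad\text{subject to}\quad \mathcal S(\mathbf{Az}+\mathbf w)=\mathcal S(\mathbf y),\quad\|\mathbf w\|_2\le\gamma\eta,\quad\|\mathbf z\|_2\le\gamma'\mu\sqrt m.\tag{2}$$

For suitable $\gamma,\gamma'$ and a small absolute constant $\alpha$, their main result [6, Propositions 1 and 2] gives two guarantees. Both hold with high probability, uniformly over effectively $s$-sparse vectors.

(i) If $m\gtrsim s\ln(eN/s)$ and $\|\mathbf x\|_2\le\alpha\mu\sqrt m$, then

$$\|\mathbf x-\mathbf x^\sharp\|_2\le C\sigma_s(\mathbf x)_1/\sqrt s+D\eta.\tag{3}$$

(ii) If $m\gtrsim\delta^{-9}s\ln(eN/s)$ and $\alpha\mu\sqrt m\le\|\mathbf x\|_2\le\beta\mu\sqrt m$, where $\beta\le\gamma'$, then

$$\|\mathbf x-\mathbf x^\sharp\|_2\le C\delta\|\mathbf x\|_2+D\eta.\tag{4}$$

Their proof of (i) uses a restricted isometry property for effectively sparse vectors and a null space property for all large row-submatrices of $\mathbf A$, in the spirit of [11]. Their proof of (ii) shows that $\mathbf x^\sharp$ is effectively sparse and then controls its magnitude and direction separately. The magnitude comes from the saturated restricted isometry property of [7]. The direction comes from a perturbed tessellation property, deduced from a one-bit recovery theorem of [2].

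We show that in both regimes $m\gtrsim s\ln(eN/s)$ measurements give

$$\|\mathbf x-\mathbf x^\sharp\|_2\le\frac{\sigma_s(\mathbf x)_1}{\sqrt s}+D\gamma\eta\tag{5}$$

for every solution of (2). This implies (3) and (4).

The idea is that two vectors with the same saturation differ only on saturated entries. Hence no multiple of their difference has more saturated entries than they do. But if the recovery error were much larger than the noise and the approximation error, a suitable multiple of it would saturate almost all the measurements, whereas $\mathbf x$ leaves a fixed fraction unsaturated.

Several ingredients have precedents. Apart from [6, 7], the closest work is that of Abdalla, Freeman, Ramos, and Taylor [1]. They use VC-dimension and net arguments to prove lower Lipschitz bounds for the saturated measurement map at every threshold, including sparse and effectively sparse versions. The principle that a small fraction of unsaturated measurements determines a sparse vector is already present there, with a sharp dependence on the threshold that we do not pursue. Unsaturated measurements are also counted in [13], at small magnitude, and the robustness of Gaussian matrices to row erasures is studied in [9]. Bounds resembling (5) for other nonlinearities and iterative algorithms appear in [5]. The functional $F$ below comes from [7], and replacing a count by a bounded Lipschitz function is a standard device of the small-ball method [10]. The contribution here is to apply $F$ to a *dilation of the error*, through inequality (8). One concentration estimate, at a fixed accuracy, then controls the signal and the error together.

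Section 2 contains the core argument. Sections 3 and 4 deduce (i) and (ii), which completes the proof of the main result. The rest treats two questions left open in [6]: Section 5 extends the guarantee for the noise-ignoring program to the intermediate regime, and the appendix removes the last constraint from (2).

## 2 Technical Tools

Dividing $\mathbf x,\mathbf e,\eta,\mu$ by $\mu\sqrt m$ divides the solutions of (2) by the same factor. In this section and in all proofs, we therefore assume that
$$\mu\sqrt m=1.$$
We set $K_s:=\{\mathbf u\in\mathbb R^N:\|\mathbf u\|_2\le1,\ \|\mathbf u\|_1\le\sqrt s\}$. An effectively $s$-sparse vector of $\ell_2$-norm at most $\beta$ belongs to $\beta K_s$.

### 2.1 A soft count of saturated entries

With $\psi(t):=\min\{1,|t|\}$, define

$$F(\mathbf v):=\frac1m\sum_{i=1}^m\psi(\sqrt m\,v_i)=\frac{\|\mathcal S(\mathbf v)\|_1}{\sqrt m},\qquad\mathbf v\in\mathbb R^m.\tag{6}$$

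Since $\psi$ is $1$-Lipschitz, the Cauchy–Schwarz inequality gives

$$|F(\mathbf v)-F(\mathbf v')|\le\|\mathbf v-\mathbf v'\|_2.\tag{7}$$

The key inequality is

$$\mathcal S(\mathbf y')=\mathcal S(\mathbf y)\quad\Longrightarrow\quad F\big(t(\mathbf y'-\mathbf y)\big)\le F(\mathbf y)\quad\text{for all }t\in\mathbb R.\tag{8}$$

It holds term by term. If $|y_i|<\mu$, then $y_i'=y_i$ and the term on the left vanishes. If $|y_i|\ge\mu$, then the term on the right takes its largest possible value.

### 2.2 Uniform concentration

For a standard Gaussian variable $g$, let

$$\varphi(r):=\mathbb E\,\psi(rg),\qquad r\ge0,\tag{9}$$

so that $\mathbb EF(\mathbf{Au})=\varphi(\|\mathbf u\|_2)$. The function $\varphi$ is nondecreasing, satisfies $\varphi(r)<1$ and $\varphi(r)\le r$, and tends to $1$ as $r\to\infty$.

We use three textbook inequalities; see [14, Chapter 26] for the first two and [3, Theorem 6.2] for the third. Here $X_1,\dots,X_m$ are i.i.d., and $\xi_1,\dots,\xi_m$ are independent uniform signs, independent of the $X_i$.

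- *Symmetrization.* For a separable class of uniformly bounded functions $f$,
$$\mathbb E\sup_f\sum_i\big(f(X_i)-\mathbb Ef(X_i)\big)\le2\,\mathbb E\sup_f\sum_i\xi_if(X_i).$$
- *Contraction (Ledoux–Talagrand).* For a bounded set $V\subset\mathbb R^m$ and a $1$-Lipschitz function $\psi$,
$$\mathbb E\sup_{\mathbf v\in V}\sum_i\xi_i\psi(v_i)\le\mathbb E\sup_{\mathbf v\in V}\sum_i\xi_iv_i.$$
- *Bounded differences (McDiarmid).* If changing one $X_i$ changes $Z=Z(X_1,\dots,X_m)$ by at most $1/m$, then $\mathbb P(Z>\mathbb EZ+t)\le\exp(-2mt^2)$ for $t>0$.

The next lemma is an additive counterpart of [7, Lemma 8]. Its proof follows a standard scheme, used for instance in [12], and ends with a soft-thresholding computation as in [4].

**Lemma A.** *Let $R,\varepsilon>0$ and $m\ge48(R/\varepsilon)^2s\ln(eN/s)$. With probability at least $1-2\exp(-\varepsilon^2m/2)$,*

$$|F(\mathbf{Au})-\varphi(\|\mathbf u\|_2)|\le\varepsilon\qquad\text{for all }\mathbf u\in RK_s.\tag{10}$$

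*Proof.* The rows $\mathbf g_1,\dots,\mathbf g_m$ of $\sqrt m\mathbf A$ are standard Gaussian vectors, and so is $\mathbf g:=m^{-1/2}\sum_i\xi_i\mathbf g_i$. Put $Z_\pm:=\sup_{\mathbf u\in RK_s}\pm\big(F(\mathbf{Au})-\varphi(\|\mathbf u\|_2)\big)$. Symmetrization and contraction give

$$\mathbb EZ_\pm\le\frac2m\,\mathbb E\sup_{\mathbf u\in RK_s}\sum_i\xi_i\psi(\langle\mathbf g_i,\mathbf u\rangle)\le\frac{2R}{\sqrt m}\,\mathbb E\sup_{\mathbf u\in K_s}\langle\mathbf g,\mathbf u\rangle.\tag{11}$$

Let $\lambda:=\sqrt{2\ln(N/s)}$. Each entry of $\mathbf g$ satisfies $|g_j|\le\lambda+(|g_j|-\lambda)_+$ and
$$\mathbb E(|g_j|-\lambda)_+^2=\sqrt{2/\pi}\int_0^\infty t^2e^{-(t+\lambda)^2/2}\,dt\le e^{-\lambda^2/2}=s/N.$$
By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\sup_{\mathbf u\in K_s}\langle\mathbf g,\mathbf u\rangle\le\lambda\sqrt s+\mathbb E\Big(\sum_j(|g_j|-\lambda)_+^2\Big)^{1/2}\le(\lambda+1)\sqrt s\le\sqrt{3s\ln(eN/s)}.\tag{12}$$

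Hence $\mathbb EZ_\pm\le\varepsilon/2$. Since $0\le\psi\le1$, changing one row changes $Z_\pm$ by at most $1/m$. Therefore $\mathbb P(Z_\pm>\varepsilon)\le\exp(-\varepsilon^2m/2)$. □

### 2.3 Distance between consistent vectors

**Lemma B.** *Let $\beta>0$ and $\tau:=\frac45(1-\varphi(\beta))>0$. There are constants $\kappa\ge1$, $c>0$, and $r\ge\beta$, depending only on $\beta$, for which the following holds with probability at least $1-2\exp(-cm)$ when $m\ge\kappa s\ln(eN/s)$. Whenever $\mathbf x\in\beta K_s$, $\mathbf z\in\mathbb R^N$, and $\mathbf e,\mathbf w\in\mathbb R^m$ satisfy*

$$\mathcal S(\mathbf{Az}+\mathbf w)=\mathcal S(\mathbf{Ax}+\mathbf e)\qquad\text{and}\qquad\|\mathbf z\|_1\le\|\mathbf x\|_1,\tag{13}$$

*the difference $\mathbf h:=\mathbf z-\mathbf x$ satisfies*

$$\|\mathbf h\|_2\le\frac{\sigma_s(\mathbf x)_1}{\sqrt s}\qquad\text{or}\qquad(\tau-\|\mathbf e\|_2)\,\|\mathbf h\|_2\le r\,\|\mathbf w-\mathbf e\|_2.\tag{14}$$

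*Proof.* Set $\varepsilon:=(1-\varphi(\beta))/15$ and choose $r\ge\beta$ with $\varphi(r)\ge1-\varepsilon$. We work on the event (10) with $R=4r$, which determines $\kappa$ and $c$.

Suppose that the first alternative in (14) fails, so that in particular $\mathbf h\ne\mathbf 0$. Let $T$ index $s$ entries of $\mathbf x$ of largest modulus. Then
$$\|\mathbf x_T\|_1+\sigma_s(\mathbf x)_1\ge\|\mathbf x+\mathbf h\|_1\ge\|\mathbf x_T\|_1-\|\mathbf h_T\|_1+\|\mathbf h_{T^c}\|_1-\sigma_s(\mathbf x)_1,$$
which gives the usual cone condition

$$\|\mathbf h\|_1\le2\|\mathbf h_T\|_1+2\sigma_s(\mathbf x)_1\le4\sqrt s\,\|\mathbf h\|_2.\tag{15}$$

With $t:=r/\|\mathbf h\|_2$, the vector $t\mathbf h$ has norm $r$, and both $t\mathbf h$ and $\mathbf x$ lie in $4rK_s$. By (10), we have $F(t\mathbf{Ah})\ge1-2\varepsilon$ and $F(\mathbf{Ax})\le\varphi(\beta)+\varepsilon$. Applying (7), (8), and (7) in turn yields

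$$1-2\varepsilon-t\|\mathbf w-\mathbf e\|_2\ \le\ F\big(t(\mathbf{Ah}+\mathbf w-\mathbf e)\big)\ \le\ F(\mathbf{Ax}+\mathbf e)\ \le\ \varphi(\beta)+\varepsilon+\|\mathbf e\|_2.\tag{16}$$

Since $1-\varphi(\beta)-3\varepsilon=\tau$, this is the second alternative. □

If $\gamma\ge1$ and $\|\mathbf x\|_2\le\gamma'$, then $(\mathbf x,\mathbf e)$ is feasible for (2). Every solution $(\mathbf z,\mathbf w)=(\mathbf x^\sharp,\mathbf e^\sharp)$ then satisfies (13) and $\|\mathbf e^\sharp-\mathbf e\|_2\le2\gamma\eta$. The first alternative in (14) already gives (5). Thus, when Lemma B is applied to (2), only the alternative

$$(\tau-\eta)\,\|\mathbf x-\mathbf x^\sharp\|_2\le2r\gamma\eta\tag{17}$$

needs attention.

## 3 Small Magnitude Regime

The parameters in [6, Proposition 1] are $\alpha=\sqrt\rho/2$, $\gamma\ge8/(3\sqrt\rho)$, and $\gamma'\ge\alpha$, for an absolute constant $\rho\in(0,1)$. The following statement covers every such choice.

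**Proposition 1.** *There are absolute constants $\kappa,c,D>0$ with the following property. Let $0<\alpha\le1/2$, $\gamma\ge8/3$, $\gamma'\ge\alpha$, and $m\ge\kappa s\ln(eN/s)$. With probability at least $1-2\exp(-cm)$, estimate (5) holds simultaneously for all effectively $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le\alpha\mu\sqrt m$ and all $\mathbf e$ with $\|\mathbf e\|_2\le\eta$.*

*Proof.* Apply Lemma B with $\beta=1/2$, so that $\tau\ge2/5$, and set $D:=80r$. If $\eta\le3/8$, then $\tau-\eta\ge1/40$, and (17) gives $\|\mathbf x-\mathbf x^\sharp\|_2\le D\gamma\eta$.

If $\eta>3/8$, then $\|\mathcal S(\mathbf y)\|_2\le1\le\gamma\eta$, so $(\mathbf 0,\mathcal S(\mathbf y))$ is feasible for (2). Hence $\mathbf x^\sharp=\mathbf 0$, as observed in [6], and $\|\mathbf x-\mathbf x^\sharp\|_2\le1/2\le D\gamma\eta$. □

In [6], the parameter $\gamma$ is treated as fixed and a factor $1+\gamma$ is absorbed into $D$. Such a factor is unavoidable, because $\mathbf x^\sharp=\mathbf 0$ when $\gamma\eta\ge\mu\sqrt m$.

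## 4 Intermediate Magnitude Regime

We now admit every magnitude allowed by the last constraint in (2). Part (b) below contains [6, Proposition 2], with $\delta^{-2}$ in place of $\delta^{-9}$ and a failure probability that does not involve $\delta$.

**Proposition 2.** *Let $\gamma\ge1$ and $\gamma'>0$. There are constants $\kappa,c,D>0$, depending only on $\gamma'$, such that each statement below holds with probability at least $1-2\exp(-cm)$, simultaneously for all effectively $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le\gamma'\mu\sqrt m$ and all $\mathbf e$ with $\|\mathbf e\|_2\le\eta$.*

*(a) If $m\ge\kappa s\ln(eN/s)$, then (5) holds.*

*(b) If $\delta\in(0,1)$ and $m\ge2\kappa\delta^{-2}s\ln(eN/s)$, then $\|\mathbf x-\mathbf x^\sharp\|_2\le\delta\|\mathbf x\|_2+D\gamma\eta$.*

*Proof.* Apply Lemma B with $\beta=\gamma'$. Since $\|\mathbf x-\mathbf x^\sharp\|_2\le2\gamma'\le2r$, inequality (17) gives
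$$\tau\|\mathbf x-\mathbf x^\sharp\|_2\le2r\gamma\eta+2r\eta\le4r\gamma\eta.$$
This proves (a) with $D:=4r/\tau$.

For (b), let $k:=\min\{N,\lceil s/\delta^2\rceil\}$. Since $s\le k\le2s/\delta^2$, part (a) applies with $k$ in place of $s$. If $k=N$, then $\sigma_k(\mathbf x)_1=0$. Otherwise, $\sigma_k(\mathbf x)_1/\sqrt k\le\|\mathbf x\|_1/\sqrt k\le\delta\|\mathbf x\|_2$. □

## 5 Noise-ignoring $\ell_1$-minimization

When no bound on $\|\mathbf e\|_2$ is known, Foucart and Li use a solution $\mathbf x^\star$ of

$$\underset{\mathbf z}{\text{minimize}}\ \|\mathbf z\|_1\quad\text{subject to}\quad\mathcal S(\mathbf{Az})=\mathcal S(\mathbf y),\quad\|\mathbf z\|_2\le\gamma''\mu\sqrt m.\tag{18}$$

As they do, we absorb the noise into the signal by means of the quotient property of Gaussian matrices ([15]; see [8, Theorem 6.13, Lemma 11.16, and Theorem 11.19]). This property is used only in the present section. It provides absolute constants $\upsilon_0,c_0,d>0$ such that, if $N\ge2m$, then with probability at least $1-\upsilon_0\exp(-c_0m)$ every $\mathbf e\in\mathbb R^m$ can be written as

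$$\mathbf e=\mathbf{Au},\qquad\|\mathbf u\|_2\le d\|\mathbf e\|_2,\qquad\|\mathbf u\|_1\le d\sqrt{s_*}\,\|\mathbf e\|_2,\qquad s_*:=\frac m{\ln(eN/m)}.\tag{19}$$

The case $\beta=\alpha$ of the next result gives [6, Proposition 3].

**Proposition 3.** *Let $\gamma''>\beta>0$ with $\gamma''\ge d$. There are constants $\kappa,c>0$ depending on $\beta$, and $D>0$ depending on $\beta$ and $\gamma''$, with the following property. If $N\ge2m$ and $m\ge\kappa s\ln(eN/s)$, then with probability at least $1-(2+\upsilon_0)\exp(-cm)$,*
$$\|\mathbf x-\mathbf x^\star\|_2\le\frac{\sigma_s(\mathbf x)_1}{\sqrt s}+D\|\mathbf e\|_2$$
*simultaneously for all effectively $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le\beta\mu\sqrt m$ and all $\mathbf e\in\mathbb R^m$.*

*Proof.* Take $\kappa$ from Lemma B with $\beta+1$ in place of $\beta$. Let $k\le N$ be the largest integer with $m\ge\kappa k\ln(eN/k)$, so that $s\le k\le m<N$. We work on the event that (19) holds and Lemma B holds at order $k$. Applying (19) to $\mathcal S(\mathbf y)$ shows that (18) is feasible.

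We first compare $k$ with $s_*$. Put $L:=\ln(eN/m)\ge1$ and $q:=s_*/k$. If $q\ge1$, the maximality of $k$ gives
$$qL=m/k\le2\kappa\ln(eN/k)=2\kappa(L+\ln L+\ln q)\le2\kappa L(2+\ln q)\le4\kappa L\sqrt q.$$
Thus $\sqrt q\le4\kappa$, which is also true if $q<1$. With $d':=4\kappa d$, the vector $\mathbf u$ in (19) therefore lies in $d'\|\mathbf e\|_2K_k$. Let $\omega:=\min\{1,\gamma''-\beta\}$.

*Case 1: $d'\|\mathbf e\|_2>\omega$.* Then $\|\mathbf x-\mathbf x^\star\|_2\le2\gamma''\le(2\gamma''d'/\omega)\|\mathbf e\|_2$.

*Case 2: $d'\|\mathbf e\|_2\le\omega$.* The vector $\mathbf x+\mathbf u$ lies in $(\beta+\omega)K_k$ and satisfies $\mathbf A(\mathbf x+\mathbf u)=\mathbf y$, so it is feasible for (18). Apply Lemma B to $\mathbf x+\mathbf u$ and $\mathbf x^\star$, with both error vectors equal to zero. This gives
$$\|\mathbf x-\mathbf x^\star\|_2\le\|\mathbf u\|_2+\frac{\sigma_k(\mathbf x+\mathbf u)_1}{\sqrt k}\le\|\mathbf u\|_2+\frac{\sigma_s(\mathbf x)_1+\|\mathbf u\|_1}{\sqrt k}\le\frac{\sigma_s(\mathbf x)_1}{\sqrt s}+2d'\|\mathbf e\|_2.\qquad\square$$

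## References

[1] P. Abdalla, D. Freeman, J. P. G. Ramos, and M. A. Taylor. *On sharp stable recovery from clipped and folded measurements.* arXiv:2506.20054 (2025).

[2] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. *Exponential decay of reconstruction error from binary measurements of sparse signals.* IEEE Transactions on Information Theory 63.6 (2017): 3368–3385.

[3] S. Boucheron, G. Lugosi, and P. Massart. Concentration Inequalities. Oxford University Press (2013).

[4] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. *The convex geometry of linear inverse problems.* Foundations of Computational Mathematics 12.6 (2012): 805–849.

[5] J. Chen and A. Maleki. *Instance optimal sparse recovery from nonlinear observations: a unified framework.* arXiv:2609.02120 (2026).

[6] S. Foucart and J. Li. *Sparse recovery from inaccurate saturated measurements.* Acta Applicandae Mathematicae 158 (2018): 49–66.

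[7] S. Foucart and T. Needham. *Sparse recovery from saturated measurements.* Information and Inference 6.2 (2017): 196–212.

[8] S. Foucart and H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013).

[9] B. Han and Z. Xu. *Robustness properties of dimensionality reduction with Gaussian random matrices.* arXiv:1501.01695 (2015).

[10] V. Koltchinskii and S. Mendelson. *Bounding the smallest singular value of a random matrix without concentration.* International Mathematics Research Notices 2015.23 (2015): 12991–13008.

[11] J. Laska, P. Boufounos, M. Davenport, and R. Baraniuk. *Democracy in action: quantization, saturation, and compressive sensing.* Applied and Computational Harmonic Analysis 31.3 (2011): 429–443.

[12] Y. Plan and R. Vershynin. *Dimension reduction by random hyperplane tessellations.* Discrete & Computational Geometry 51.2 (2014): 438–461.

[13] V. Sechaud, L. Jacques, P. Abry, and J. Tachella. *Learning to reconstruct from saturated data: audio declipping and high-dynamic range imaging.* arXiv:2602.22279 (2026).

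[14] S. Shalev-Shwartz and S. Ben-David. Understanding Machine Learning. Cambridge University Press (2014).

[15] P. Wojtaszczyk. *Stability and instance optimality for Gaussian measurements in compressed sensing.* Foundations of Computational Mathematics 10.1 (2010): 1–13.

## Appendix

### Removing the norm constraint

The experiments in [6] suggested that the last constraint in (2) is unnecessary. The following result confirms this. It is not used above.

**Proposition 4.** *Let $\beta>0$ and $\gamma\ge1$, and delete the constraint on $\|\mathbf z\|_2$ from (2). There are constants $\kappa,c,D>0$, depending only on $\beta$, with the following property. If $m\ge\kappa s\ln(eN/s)$, then with probability at least $1-4\exp(-cm)$, estimate (5) holds for all effectively $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le\beta\mu\sqrt m$ and all $\mathbf e$ with $\|\mathbf e\|_2\le\eta$.*

*Proof.* With $\tau$ as in Lemma B, put $\varepsilon':=\tau^2/20$ and choose $r'\ge\beta$ with $\varphi(r')\ge1-\varepsilon'$. We work on the events of Lemma B and of Lemma A with $(R,\varepsilon)=(r',\varepsilon')$.

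If $\eta\le\tau/2$, the result follows from (17). If $\eta>\tau/2$, it suffices to show that $\|\mathbf x^\sharp\|_2\le r'$, since then $\|\mathbf x-\mathbf x^\sharp\|_2\le2r'\le4r'\eta/\tau$.

Suppose that $\|\mathbf x^\sharp\|_2>r'$, and set $\mathbf v:=\mathbf{Ax}^\sharp$. Since $\|\mathbf x^\sharp\|_1\le\|\mathbf x\|_1\le r'\sqrt s$, the vector $\mathbf u:=r'\mathbf x^\sharp/\|\mathbf x^\sharp\|_2$ lies in $r'K_s$. Hence

$$F(\mathbf v)\ge F(\mathbf{Au})\ge1-2\varepsilon'=1-\tau^2/10.\tag{20}$$

The set $\mathcal C:=\{\mathbf y':\mathcal S(\mathbf y')=\mathcal S(\mathbf y)\}$ is a product of points and closed half-lines. Let $\mathbf v+\mathbf w$ be the projection of $\mathbf v$ onto $\mathcal C$, and consider the differentiable function $f(t):=\operatorname{dist}(t\mathbf v,\mathcal C)^2$. The minimality of $\|\mathbf x^\sharp\|_1$ gives $f(t)>\gamma^2\eta^2\ge f(1)$ for $0\le t<1$. It follows that
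$$\|\mathbf w\|_2=\gamma\eta\qquad\text{and}\qquad 2\langle\mathbf v,\mathbf w\rangle=-f'(1)\ge0.$$

On the support $J$ of $\mathbf w$, we have $v_i+w_i=\mathcal S(y_i)$. Thus $\|\mathbf v_J\|_2^2+\|\mathbf w\|_2^2\le\|\mathbf v_J+\mathbf w\|_2^2\le\mu^2|J|$, and
$$F(\mathbf v)^2\le\|\mathcal S(\mathbf v)\|_2^2\le\|\mathbf v_J\|_2^2+\mu^2(m-|J|)\le1-\gamma^2\eta^2\le1-\tau^2/4.$$
This gives $F(\mathbf v)\le1-\tau^2/8$, contradicting (20). □
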